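# REPRESENTATIVE STATES AND STOPPING CRITERIA FOR MARKOV CHAIN SEARCH ON GRAPHS WITH AN EXCLUDED MINOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Nested Partitions method searches by running a Markov chain on a tree, and its stopping rule reads the convergence rate from counters at a few states. We determine how well a few states can account for the convergence of a search chain. Let $t_k$ be the $k$-th largest relaxation time of a finite, irreducible, reversible chain whose transition graph has no $K_h$ minor. We prove that for every $k$ some set of exactly $k$ states is entered at a geometric rate of at least $c_h/(t_k\ln(2+t_k))$. No $k$ states give a rate above $1/t_k$. The constant depends on neither $k$ nor the number of states. The logarithm is necessary on planar grids and disappears for bounded treewidth. We also give a stopping rule that is valid under an explicit coverage assumption. On graphs with an excluded minor its cost does not depend on the number of states.

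## 1 INTRODUCTION

Many methods for simulation-based optimization move through a large finite set according to a Markov chain and report the candidate that is visited most often. The transition probabilities are determined by simulation output and are unknown. Deciding when to stop therefore means learning something about the convergence of an unknown chain, most of whose states will never be seen.

Ólafsson and Shi (1998) studied this problem for the *Nested Partitions* (NP) method, whose chain lives on a tree. They used the tree structure to express a convergence bound in terms of two states, the root and the optimum. Following the *auxiliary simulation* approach of Cowles and Rosenthal (1998), they estimated this bound from counters and obtained an approximate stopping rule. Their approach raises two questions. When can the slow behavior of a large chain be seen at a few individual states? And when can convergence be detected at a cost governed by the mixing time, whatever the number of states?

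Our main result addresses the first question. A search with many local optima has many slow modes, so we consider the whole spectrum. Let $1=\lambda_1>\lambda_2\ge\lambda_3\ge\cdots$ be the eigenvalues of a finite, irreducible, reversible chain, and put $t_k=1/(1-\lambda_{k+1})$. For a set $S$ of states, let $1-1/t(S)$ be the geometric decay factor of the probability of avoiding $S$. We prove that if the transition graph has no $K_h$ minor, then for every $k$

$$t_k\;\le\;\min_{|S|=k}t(S)\;\le\;C_h\,t_k\ln(2+t_k). \tag{1}$$

The left inequality is Cauchy interlacing. The right inequality says that $k$ individual states do nearly as well as the $k$ leading eigenfunctions. It assumes nothing about degrees, stationary probabilities, or gaps between eigenvalues.

On trees, results of this kind follow from the nodal domain theorem of Miclo (2008), and Peres and Sousi (2015) showed that one central state determines the mixing time. The metastability theory of Bovier et al. (2002) assumes that suitable representative states exist and deduces the spectrum, whereas (1) produces the states from the spectrum. The higher-order Cheeger inequalities of Lee, Oveis Gharan, and Trevisan (2014) represent slow modes by sets rather than by states. For general chains, choosing $S$ is a column selection problem. The known guarantees lose a factor that grows with the number of states (Gu and Eisenstat, 1996) or involve the entire tail $\sum_{j\ge k}t_j$ (Dolbeault, Krieg, and Ullrich, 2023; Fornace and Lindsey, 2025).

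For the second question, the general procedures of Hsu et al. (2019) and Ben-Hamou, Oliveira, and Peres (2018) have costs that grow with the size of the chain. We assume, in the spirit of Gelman and Rubin (1992), that a run has a known chance of entering each set of appreciable stationary probability. Under this assumption it is valid to stop when independent runs almost always cross. With an excluded minor, they do so after a constant number of mixing times, even without reversibility. This extends a result for trees of Peres et al. (2017). A qualitative analogue for infinite planar graphs is due to Benjamini, Curien, and Georgakopoulos (2012).

Several tools are borrowed. The duality between flows and metrics, and its use with crossing numbers, come from Biswal, Lee, and Rao (2010) and Kelner et al. (2011). The barrier potential is that of Batson, Spielman, and Srivastava (2012). The state chosen in Lemma 2 is a version of the halting state of Lovász and Winkler (1995).

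Section 2 sets up the notation, and Section 3 proves (1). Section 4 shows how representative states are found by simulation and how they determine the convergence rate. Section 5 gives the stopping rule, Section 6 gives examples that show sharpness, and Section 7 concludes.

## 2 SEARCH CHAINS

Let $P$ be an irreducible transition matrix on a finite set $\Sigma$, with stationary distribution $\pi$. Its *transition graph* joins distinct states $y,z$ if $P(y,z)+P(z,y)>0$. We write $T_S=\min\{j\ge0:X_j\in S\}$.

A graph has a *$K_h$ minor* if it contains $h$ disjoint connected vertex sets that are pairwise adjacent. We take $h\ge3$. In the NP method the states are regions, and each move goes to a subregion or back to the parent region. The transition graph is a tree, so it has no $K_3$ minor and the chain is reversible. Backtracking to the root gives a graph with no $K_4$ minor. A nearest-neighbor search over two integer variables gives a planar graph, which has no $K_5$ minor.

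In Sections 3 and 4 the chain is reversible, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$.

**Definition 1** *The entrance time scale of $S\subseteq\Sigma$ is*

$$t(S)=\sup\left\{\frac{\|f\|^2}{\langle f,(I-P)f\rangle}: f\ne0,\ f=0\text{ on }S\right\},$$

*with $t(\Sigma)=0$.*

For $S\ne\Sigma$, the matrix $P$ restricted to $\Sigma\setminus S$ has norm $1-1/t(S)$ by the Perron–Frobenius theorem. Hence

$$\Pr\nolimits_y(T_S>j)\le\pi(y)^{-1/2}\,(1-1/t(S))^j. \tag{2}$$

We use two results from graph theory.

**Proposition 1** *For each $h$ there is $\alpha\ge1$ with the following property. Every graph with positive edge lengths and no $K_h$ minor has a random vertex partition such that two vertices in the same part are at distance at most $1$, and each ball of radius $1/\alpha$ lies in a single part with probability at least $1/2$.*

Proof: See Klein, Plotkin, and Rao (1993), or Theorem 2 of Conroy and Filtser (2025). □

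**Proposition 2** *For each $h$ there is $\Delta\ge1$ such that every graph of average degree at least $\Delta$ contains a subdivision of $K_{h^2}$. In particular, it contains a subdivision of $K_h$ in which every edge is replaced by a path of at least two edges.*

Proof: See Mader (1967). □

## 3 GEOMETRIC CONVERGENCE RATES

The proof of (1) has two parts. Lemmas 1 to 3 find one easily reached state at which a given slowly varying function is large. This is the only place where the graph matters. Lemmas 4 and 5 assemble such states without using more of them than there are slow modes.

Fix a time scale $\tau\ge1$ and put $\ell=\ln(2+\tau)$. Constants depend only on $h$. We treat graphs of treewidth at most $\omega$ in parallel. For them we put $\ell=1$ from Lemma 3 onward, and constants depend only on $\omega$.

**Definition 2** *A network is a finite graph with vertex set $V$, conductances $c(e)>0$, and vertex weights $w(y)>0$ with $w(V)\le1$. A routing is a finite measure $\Gamma$ on its oriented simple paths, single vertices included. The energy of $\Gamma$ is $\sum_e\theta(e)^2/c(e)$, where $\theta(e)$ is the mass of the paths that use $e$. The routing is $n$-spread if, for all $y$ and $z$, the paths starting at $y$ have mass at most $w(y)$, and the paths from $y$ to $z$ have mass at most $n\,w(y)w(z)$.*

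We write $\nabla f(e)$ for the difference of $f$ across an edge $e$. The first lemma says that the paths of a spread routing must cross.

**Lemma 1** *Let $\Gamma$ be an $n$-spread routing of total mass $M>0$ in a graph with no $K_h$ minor. Let $p$ be the $\Gamma\times\Gamma$ measure of the pairs of paths that share a vertex. Then $p\ge M^3/(9\Delta^2n)$.*

Proof: Since $M\le n$, the integer $N=\lceil2\Delta n/M\rceil$ is at most $3\Delta n/M$. Draw $y_1,\dots,y_N,z_1,\dots,z_N$ independently from $w$, using a dummy value with probability $1-w(V)$. Given these, let each pair $(i,j)$ independently carry the path $\gamma$ from $y_i$ to $z_j$ with probability $\Gamma(\gamma)/(n\,w(y_i)w(z_j))$, and otherwise no path.

The pairs that carry a path are the edges of a bipartite graph on $2N$ indices. Call two such edges a *conflict* if they have no common index and their paths meet. Each pair carries $\gamma$ with probability $\Gamma(\gamma)/n$, and pairs with no common index are independent. Thus the expected number of edges is $N^2M/n$, and the expected number of conflicts is at most $N^4p/(2n^2)$. Delete one edge from each conflict. We claim that fewer than $\Delta N$ edges remain.

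Otherwise, take the subdivision of $K_h$ given by Proposition 2, and let $a_1,\dots,a_h$ be the vertices drawn for its branch indices. For $i<j$, consider the subdivided edge from $i$ to $j$. Let $W_{ij}$ be the path carried by its first edge, oriented from $a_i$. Let $W_{ji}$ be the union of the paths carried by its other edges. This is a connected set that contains $a_j$ and the last vertex of $W_{ij}$.

Since there are no conflicts, $W_{ij}$ and $W_{i'j'}$ are disjoint whenever $i\ne i'$ and $\{i,j\}\ne\{i',j'\}$. As $h\ge3$, this implies $a_i\notin W_{ji}$. For $i<j$, cut $W_{ij}$ just before it first enters $W_{ji}$. The $h$ sets $\bigcup_jW_{ij}$ are now connected, disjoint, and pairwise adjacent. This contradiction proves the claim.

Taking expectations,

$$\frac{N^2M}{n}-\frac{N^4p}{2n^2}\le\Delta N\le\frac{N^2M}{2n}.$$

Hence $p\ge Mn/N^2\ge M^3/(9\Delta^2n)$. □

Different pairs of paths may cross in different places. The next lemma extracts a single well-connected vertex from these crossings.

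**Lemma 2** *Suppose that a network has no $K_h$ minor, satisfies $\sum_{e\ni y}c(e)\le\tau w(y)$ for all $y$, and has an $n$-spread routing of mass at least $2^{-10}$ and energy at most $1$. Then there is a vertex $x$ such that, for all functions $f$,*

$$f(x)^2\le C\,n\ln(2+\tau)\Big(\sum_ec\,|\nabla f|^2+\sum_yw f^2\Big).$$

Proof: Let $\sigma(y)=\sum_{e\ni y}\theta(e)^2/c(e)$, so that $\sigma(V)\le2$, and let $R=2^{26}$. By the Cauchy–Schwarz inequality, the paths through $y$ have mass at most $w(y)+\sqrt{\tau w(y)\sigma(y)}$. If $\sigma(y)>R\tau w(y)$, this is at most $2\sigma(y)/\sqrt R$. Discard all paths through such vertices, which loses mass at most $2^{-11}$, and recompute $\theta$ and $\sigma$. The measure $\nu=\sigma+w$ now satisfies

$$w\le\nu\le2R\tau w,\qquad\nu(V)\le3.$$

By Lemma 1, the remaining routing has $p\ge2^{-33}/(9\Delta^2n)$. Choose one common vertex for each crossing pair of paths, and let $m$ be the resulting measure on $V$. Then $m(V)=p$ and $m(B)\le u(B)^2$, where $u(B)$ is the mass of the paths that meet $B$.

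Define

$$\mathcal Lf(y)=\sum_zc(yz)\big(f(y)-f(z)\big)+w(y)f(y).$$

This matrix is symmetric and positive definite, its inverse is nonnegative, and $\sum_y\mathcal Lf=\sum_y wf$. Put $\kappa=3/p$ and $\varphi=\mathcal L^{-1}(\nu-\kappa m)$. We choose $x$ to minimize $\varphi$. Since $\sum w\varphi=\nu(V)-3\le0$, we have $\varphi(x)\le0$.

Let $g=\mathcal L^{-1}\mathbf 1_x$. Then $g\ge0$ and $\sum wg=1$. The best constant in the asserted inequality is $g(x)$, so it remains to bound $g(x)$.

For $t\ge0$ put $B_t=\{g>t\}$ and $\psi_t=(g-t)_+$. We have $\mathcal L\psi_t\le\mathcal Lg$ on $B_t$, and $\mathcal L\psi_t\le0$ off $B_t$. Hence $\mathcal L\psi_t\le0$ except at $x$, and

$$\nu(\psi_t)-\kappa m(\psi_t)=\sum\big(\varphi-\varphi(x)\big)\mathcal L\psi_t+\varphi(x)\sum w\psi_t\le0. \tag{3}$$

Next let $s=4\kappa$, $t\ge s$, and $\chi=\min(\psi_t,s)/s$. Then

$$\sum c|\nabla\chi|^2\le\frac1s\sum c\,\nabla\chi\nabla g\le\frac1s\sum\chi\,\mathcal Lg\le\frac1s.$$

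If a path meets $B_{t+s}$, then either it starts in $B_t$ or $\chi$ rises from $0$ to $1$ along it. Every edge with $\nabla\chi\ne0$ has an end in $B_t$. Therefore

$$u(B_{t+s})\le w(B_t)+\sum\theta|\nabla\chi|\le w(B_t)+\sqrt{\sigma(B_t)/s}.$$

Since $w(B_t)\le1/t\le1/s$, squaring gives $m(B_{t+s})\le2\nu(B_t)/s$. Integrating over the levels and using (3), we obtain

$$\nu(\psi_{t+s})\le\kappa\,m(\psi_{t+s})\le\tfrac12\nu(\psi_t)\qquad(t\ge s).$$

At the start of this recursion, $\nu(\psi_s)\le\nu(g)\le2R\tau$. On the other hand, $1=\mathcal Lg(x)\le2\tau w(x)g(x)$. So for $t\le g(x)/2$ we have $\nu(\psi_t)\ge w(x)g(x)/2\ge1/(4\tau)$. It follows that $g(x)\le2s\log_2(32R\tau^2)$, and $s=12/p=O(n)$. □

We now return to the chain. Put

$$\mathcal E(f)=\tau\langle f,(I-P)f\rangle,\qquad\mathcal Q(f)=\mathcal E(f)+\|f\|^2.$$

Since $\mathcal E$ is a weighted sum of squared differences across edges, taking positive parts does not increase it. For the same reason, if $p_i\ge0$, then

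$$\mathcal Q\Big(\big(\textstyle\sum p_if_i^2\big)^{1/2}\Big)\le\sum p_i\mathcal Q(f_i), \tag{4}$$

and if the $f_i$ have disjoint supports, then

$$\mathcal E\Big(\sum f_i\Big)\le2\sum\mathcal E(f_i). \tag{5}$$

For $Z\subseteq\Sigma$, let $A_Z$ be $\tau(I-P)$ restricted to $\Sigma\setminus Z$, acting on the functions that vanish on $Z$. Let $N_Z(a)$ be the number of its eigenvalues that are at most $a$. Let $K_Z=(I+A_Z)^{-1}$, extended by zero, and let $g_Z(x,y)=K_Z(x,y)/\pi(y)$.

For $u$ vanishing on $Z$ we have $\mathcal Q(K_Zf,u)=\langle f,u\rangle$. Hence, for $x\notin Z$, the function $g=g_Z(x,\cdot)$ represents evaluation at $x$ in the inner product $\mathcal Q$. Writing $g\otimes g$ for the map $f\mapsto\langle g,f\rangle g$, we get

$$g_Z(x,x)=\mathcal Q(g)=\max_{u|_Z=0}\frac{u(x)^2}{\mathcal Q(u)},\qquad K_{Z\cup\{x\}}=K_Z-\frac{g\otimes g}{g_Z(x,x)}. \tag{6}$$

We also have $0\le K_Z\le I$ as operators, and

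$$1-\|K_Z\|=\frac{\tau}{\tau+t(Z)}. \tag{7}$$

If there are few slow modes, then a slowly varying function cannot be cut cheaply into many small pieces. By duality this yields a spread routing, to which Lemma 2 applies.

**Lemma 3** *There are constants $\Lambda\ge1$ and $C_1\ge128$ with the following property. Let $D\subset\Sigma$, and suppose that $k_D:=N_D(\Lambda)\ge1$. Let $F,F'\ge0$ vanish on $D$, with $\|F\|\ge1/2$, $\mathcal Q(F)\le1$, and $\mathcal Q(F')\le1$. Then some $x\notin D$ satisfies*

$$g_D(x,x)\le C_1k_D\,\ell\,F(x)^2\qquad\text{and}\qquad F'(x)\le4F(x).$$

Proof: The function $(F-F'/4)_+$ has norm at least $1/4$. Let $H$ be this function divided by its norm. Then $\|H\|=1$, $\mathcal E(H)\le25$, and $H\le4F$. It suffices to find $x$ with $H(x)>0$ and $g_D(x,x)\le Ck_D\ell H(x)^2$.

We use the following consequence of (5) and the min-max principle. Among nonzero functions $f_U$ that vanish on $D$ and have disjoint supports, at most $k_D$ satisfy $\mathcal E(f_U)\le\frac\Lambda2\|f_U\|^2$. The others have total squared norm at most

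$$\frac2\Lambda\sum_U\mathcal E(f_U). \tag{8}$$

*Excluded minor.* Consider the two grids $\{0\}\cup\{b2^j:j\in\mathbb Z\}$, with $b=1$ and $b=3/2$. Every $r>0$ is at distance at least $r/8$ from one of them. We can therefore fix one grid such that the distance $H_0(y)$ from $H(y)$ to that grid satisfies $\|H_0\|^2\ge2^{-7}$.

On $V=\{H>0\}$, let $a(y)$ be the largest grid point not exceeding $H(y)$. Then $H_0\le a\le H$. Form a network on $V$ by keeping the edges $yz$ with $a(y)=a(z)$ and setting

$$c(yz)=\tau a(y)^2\pi(y)P(y,z),\qquad w(y)=a(y)^2\pi(y).$$

This network has no $K_h$ minor, and $\sum_{e\ni y}c(e)\le\tau w(y)$.

Let $\rho$ be positive edge lengths on the network with $\sum c\rho^2\le1$, and take the partition of Proposition 1. For each part $U$ define

$$f_U(y)=\min\{H_0(y),\ \alpha\,a(y)\operatorname{dist}_\rho(y,V\setminus U)\}$$

on $U$, and $f_U=0$ elsewhere in $\Sigma$. If the ball of radius $1/\alpha$ about $y$ lies in $U$, then $f_U(y)=H_0(y)$. So we can fix a partition with $\sum_U\|f_U\|^2\ge2^{-8}$.

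On an edge of the network, $\sum_U|\nabla f_U|^2\le|\nabla H|^2+2\alpha^2a^2\rho^2$. On any other edge $yz$ of the transition graph, a grid point lies between $H(y)$ and $H(z)$, endpoints included. There $H_0(y)+H_0(z)\le|\nabla H|$, so $\sum_U|\nabla f_U|^2\le|\nabla H|^2$. Hence

$$\sum_U\mathcal E(f_U)\le25+2\alpha^2.$$

Take $\Lambda=2^{10}(25+2\alpha^2)$, so that (8) is at most $2^{-9}$. Since $w(U)\ge\|f_U\|^2$, some collection of at most $k_D$ parts has total weight at least $2^{-9}$. Put $n=2^{10}k_D$. The parts with $w(U)\ge1/n$ then have total weight at least $2^{-10}$. For all $y,z$ in the same such part, send mass $w(y)w(z)/w(U)$ along a shortest path from $y$ to $z$. This routing is $n$-spread, has mass at least $2^{-10}$, and satisfies $\sum\theta\rho\le1$.

The $n$-spread routings of mass at least $2^{-10}$ form a compact convex set. By continuity and the minimax theorem, one of them has $\sum\theta\rho\le1$ for every $\rho\ge0$ with $\sum c\rho^2\le1$. That is, its energy is at most $1$. Take the vertex $x$ given by Lemma 2. For any function $f$ on $\Sigma$, applying that lemma to $f/a$ gives $f(x)^2\le Ck_D\ell\,a(x)^2\mathcal Q(f)$. By (6), this is the required bound.

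*Treewidth at most $\omega$.* Take $\Lambda=224$, and give each state the weight $H^2\pi$. There is a set $Z$ of at most $4(\omega+1)k_D$ states whose removal leaves components of weight at most $1/(4k_D)$. To find it, repeatedly choose a lowest node of a rooted tree decomposition whose subtree has larger remaining weight than this. Put its bag in $Z$, and discard the states of that subtree.

Let $Z'=Z\cap\{H>0\}$, and suppose that $\sum_{x\in Z'}H(x)^2/g_D(x,x)\le1/16$. By (4) and (6), the function

$$\phi=\Big(\sum_{x\in Z'}\frac{H(x)^2\,g_D(x,\cdot)^2}{g_D(x,x)^2}\Big)^{1/2}$$

has $\mathcal Q(\phi)\le1/16$. Thus $f=(H-\phi)_+$ vanishes on $Z\cup D$, with $\|f\|\ge3/4$ and $\mathcal E(f)\le28$. The restrictions of $f$ to the components have energies that sum to $\mathcal E(f)$. By (8), $\|f\|^2\le1/4+56/\Lambda=1/2$, a contradiction. So some $x\in Z'$ has $g_D(x,x)\le64(\omega+1)k_DH(x)^2$. □

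We now distinguish two cases. If only a small fraction of the slow modes are very slow, then a greedy selection stays within the budget of $k_D$ states.

**Lemma 4** *Let $k_D\ge1$.*

*(a) If $N_D(1/\ell)\le k_D/(8C_1)$, then there is a set $S$ with $|S|\le k_D$ and $t(D\cup S)\le56C_1\tau\ell$.*

*(b) In every case there is a set $S$ with $|S|\le2C_1k_D\ell$ and $t(D\cup S)\le28\tau$.*

Proof: We work with functions that vanish on $D$. Let $\Pi$ be the projection onto the span $E$ of the eigenfunctions of $A_D$ with eigenvalue at most $1$. Then $\dim E\le k_D$. If $E=\{0\}$, take $S=\emptyset$.

Otherwise consider the operator $M_S=\Pi(I-K_{D\cup S})\Pi$ on $E$. Put $\Phi=8k_D\ell$. Let $b(S)$ be the unique number below the spectrum of $M_S$ with

$$\operatorname{tr}\,(M_S-b(S))^{-1}=\Phi.$$

We claim that if $b(S)\le1/4$, then adding one state increases $b$ by at least $\xi=1/(4C_1k_D\ell)$.

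Write $K=K_{D\cup S}$, $B=M_S-b(S)$, and $v_x=\Pi\,g_{D\cup S}(x,\cdot)$. Define $F,F'\ge0$ by

$$F(x)^2=\frac{\langle v_x,B^{-2}v_x\rangle}{\operatorname{tr}B^{-2}},\qquad F'(x)^2=\frac{\langle v_x,B^{-1}v_x\rangle}{\Phi}.$$

Let $f_i$ be an orthonormal eigenbasis of $M_S$, with eigenvalues $\mu_i$. Since $\langle v_x,f_i\rangle=Kf_i(x)$, we have $F^2=\sum p_i(Kf_i)^2$ for probabilities $p_i$ proportional to $(\mu_i-b(S))^{-2}$. The function $F'^2$ has the same form with other probabilities. As $\mathcal Q(Kf_i)=\langle f_i,Kf_i\rangle\le1$, inequality (4) gives $\mathcal Q(F)\le1$ and $\mathcal Q(F')\le1$. Moreover $\|Kf_i\|\ge1-\mu_i$ and $\operatorname{tr}B^{-2}\ge\Phi^2/k_D$, so

$$\|F\|\ge1-\sum p_i\mu_i=1-b(S)-\frac{\Phi}{\operatorname{tr}B^{-2}}\ge\frac12.$$

Let $x$ be given by Lemma 3. Then $F(x)>0$, so $x\notin D\cup S$. Put $a=1/(C_1k_D\ell F(x)^2)$. By (6), $a\le1/g_{D\cup S}(x,x)$, and therefore $M_{S\cup\{x\}}\ge M_S+a\,v_x\otimes v_x$. Also,

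$$a\langle v_x,B^{-1}v_x\rangle\le\frac{128}{C_1}\le1,\qquad a\langle v_x,B^{-2}v_x\rangle=4\xi\operatorname{tr}B^{-2}.$$

By the Sherman–Morrison formula, $B_1=B+a\,v_x\otimes v_x$ satisfies

$$\operatorname{tr}B_1^{-1}\le\Phi-2\xi\operatorname{tr}B^{-2}.$$

The ordered eigenvalues of $B_1$ dominate those of $B$, which are at least $1/\Phi\ge2\xi$. Hence

$$\operatorname{tr}(B_1-\xi)^{-1}\le\operatorname{tr}B_1^{-1}+2\xi\operatorname{tr}B_1^{-2}\le\Phi.$$

This proves the claim.

The eigenvalues of $M_\emptyset$ are $a_i/(1+a_i)$, where $a_i\le1$ are eigenvalues of $A_D$. They are nonnegative, so $b(\emptyset)\ge-1/8$. Thus at most $2C_1k_D\ell$ steps give $b(S)>1/4$.

In case (a), put $b_0=1/(8C_1\ell)$. Then

$$\operatorname{tr}(M_\emptyset+b_0)^{-1}\le N_D(1/\ell)/b_0+2k_D\ell\le\Phi,$$

so $b(\emptyset)\ge-b_0$. Since $k_D\xi=2b_0$, at most $k_D$ steps give $b(S)\ge b_0$.

It remains to show that $M_S\ge b$, with $0<b\le1/4$, implies $t(D\cup S)\le7\tau/b$. Write $[f]^2=\langle f,(I-K_{D\cup S})f\rangle$. We have $I\ge I-K_{D\cup S}\ge I-K_D\ge(I-\Pi)/2$. Therefore

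$$\|f-\Pi f\|\le\sqrt2\,[f],\qquad\sqrt b\,\|\Pi f\|\le[\Pi f]\le(1+\sqrt2)[f].$$

Thus $\|f\|^2\le7[f]^2/b$, and (7) completes the proof. □

In the opposite case, one state takes care of an entire region that supports a slow mode. Let $\zeta$ be an independent random time with $\Pr(\zeta\ge j)=(\tau\ell/(1+\tau\ell))^j$, and put $q_Z(y)=\Pr_y(T_Z\le\zeta)$. The operator $\tilde K_Z=(I+\ell A_Z)^{-1}$, extended by zero, is $K_Z$ at the time scale $\tau\ell$. Its entries are

$$\tilde K_Z(y,z)=\Pr\nolimits_y(X_\zeta=z,\ T_Z>\zeta). \tag{9}$$

**Definition 3** *Let $C_2=128C_1(16+C_1)$. A set $U$ is a cell with center $x$ if $q_{\{x\}}\ge1/C_2$ on $U$, and some nonzero $u$ supported in $U$ has $\mathcal E(u)\le C_2\|u\|^2$.*

**Lemma 5** *If $d:=N_D(1/\ell)>k_D/(8C_1)$, then there is a cell disjoint from $D$.*

Proof: Let $\phi_i$ be an orthonormal eigenbasis of $A_D$, with eigenvalues $a_i$. Put

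$$r=\sum_{a_i\le1/\ell}\phi_i^2,\qquad r'=\sum_{a_i\le1}\phi_i^2.$$

By (4), Lemma 3 applies to $F=\sqrt{r/(2d)}$ and $F'=\sqrt{r'/(2k_D)}$. Let $x$ be the resulting state, so that $r(x)>0$. Put

$$g=\frac{\tilde K_D(\cdot,x)}{\pi(x)}=\sum_i\frac{\phi_i(x)\phi_i}{1+\ell a_i}.$$

Splitting the sum at $a_i=1$, we find

$$g(x)\le r'(x)+\frac2\ell\,g_D(x,x)\le(16+C_1)\frac{k_D}{d}\,r(x)\le\frac{C_2}{16}\,r(x).$$

The expansion also gives $\|g\|^2\ge r(x)/4$ and $\mathcal E(g)\le g(x)$. From (9) we get $g\ge0$, $\pi(g)\le1$, and $g(y)\le q_{\{x\}}(y)\,g(x)$.

Let $u=(g-r(x)/16)_+$ and $U=\{u>0\}$. Then $U$ is disjoint from $D$, and $q_{\{x\}}\ge1/C_2$ on $U$. Since $\|g-u\|^2\le\pi(g)\,r(x)/16$, the triangle inequality gives $\|u\|^2\ge r(x)/16$. Hence $\mathcal E(u)\le g(x)\le C_2\|u\|^2$. □

The two cases together give the main result.

**Theorem 1** *Let $P$ be irreducible and reversible, and let $1\le k<|\Sigma|$.*

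*(a) If the transition graph has no $K_h$ minor, then*

$$t_k\le\min_{|S|=k}t(S)\le C_h\,t_k\ln(2+t_k).$$

*Moreover, some set of at most $C_hk\ln(2+t_k)$ states has $t(S)\le C_ht_k$.*

*(b) If the transition graph has treewidth at most $\omega$, then*

$$t_k\le\min_{|S|=k}t(S)\le C_\omega\,t_k.$$

Proof: The span of the first $k+1$ eigenfunctions contains a nonzero function that vanishes at any $k$ given states. This gives the lower bound.

For the upper bounds take $\tau=3\max(\Lambda,C_2)\,t_k$. Since $t_k\ge1/2$, we have $\tau\ge1$. Choose a maximal family of disjoint cells $U_1,\dots,U_j$, possibly empty, with centers $x_1,\dots,x_j$. Let $D$ be their union.

Consider the $j$ functions $u$ belonging to these cells, together with the $k_D$ eigenfunctions of $A_D$ with eigenvalue at most $\Lambda$. They span a space of dimension $j+k_D$. By (5), every nonzero $f$ in this space has

$$\mathcal E(f)\le2\max(\Lambda,C_2)\|f\|^2<\frac{\tau}{t_k}\|f\|^2.$$

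The min-max principle gives $j+k_D\le k$.

There is a set $S_1$ with $|S_1|\le k_D$ such that $Z=D\cup S_1$ has $t(Z)\le56C_1\tau\ell$. If $k_D=0$, take $S_1=\emptyset$. Otherwise, maximality and Lemma 5 show that Lemma 4(a) applies.

Put $S=S_1\cup\{x_1,\dots,x_j\}$, so that $|S|\le k$. We have $q_S\ge1/C_2$ on $Z$. Since $\zeta$ is memoryless, the strong Markov property gives $q_Z\le C_2\,q_S$ everywhere.

A self-adjoint operator $J$ with nonnegative entries satisfies $\langle f,Jf\rangle\le\pi(f^2\cdot J\mathbf 1)$. Let $f$ be a unit eigenfunction of $\tilde K_S$ for its largest eigenvalue $1-\gamma$. Taking $J=\tilde K_S$, whose row sums are $1-q_S$, gives $\pi(f^2q_S)\le\gamma$. Taking $J=\tilde K_\emptyset-\tilde K_Z$, whose row sums are $q_Z$, and using $\tilde K_\emptyset\ge\tilde K_S$, gives

$$\|\tilde K_Z\|\ge\langle f,\tilde K_\emptyset f\rangle-\pi(f^2q_Z)\ge1-\gamma-C_2\gamma.$$

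By (7) at the time scale $\tau\ell$, it follows that

$$t(S)\le(1+C_2)\big(\tau\ell+t(Z)\big)=O(\tau\ell).$$

Adding states to $S$ does not increase $t(S)$, so both displayed upper bounds follow. The second assertion of (a) is Lemma 4(b) with $D=\emptyset$, since $1\le N_\emptyset(\Lambda)\le k$. □

## 4 AUXILIARY SIMULATION

We first explain why counters at $S$ determine the convergence rate. For $x\in S$, let $\psi_x(y)=\Pr_y(X_{T_S}=x)$. For $x\ne z$, the number $-\langle\psi_x,(I-P)\psi_z\rangle$ is the long-run frequency of passages from $x$ to $z$ with no intermediate visit to $S$. By reversibility, $\langle\psi_x,\psi_z\rangle$ is the fraction of time at which the latest visit to $S$ was at $x$ and the next is at $z$, where a current visit counts as both.

Since $\sum_x\psi_x=1$, both matrices are determined by the record of visits to $S$. Let $|S|=k$, and let $1/\hat t_1\le\dots\le1/\hat t_{k-1}$ be the nonzero eigenvalues of the first matrix relative to the second. The following is a standard Rayleigh–Ritz estimate. Fornace and Lindsey (2025) give related bounds for the whole transition semigroup.

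**Proposition 3** *For $1\le i<k$ we have $\hat t_i\le t_i\le\hat t_i+t(S)$.*

Proof: Give the functions modulo constants the inner product $\langle f,(I-P)g\rangle$. This space is the orthogonal sum of the span of the $\psi_x$ and the functions that vanish on $S$. Let $Jf=f-\pi(f)$ map it into $L^2(\pi)$, and let $J_1,J_2$ be the restrictions of $J$ to the two summands. The nonzero eigenvalues of $JJ^*$ are the $t_i$, and those of $J_1J_1^*$ are the $\hat t_i$. Since $JJ^*=J_1J_1^*+J_2J_2^*$ and $\|J_2\|^2\le t(S)$, Weyl's inequalities give the result. □

With an excluded minor, counters at $k$ suitable states therefore determine $t_1,\dots,t_{k-1}$ to within $O(t_k\ln(2+t_k))$.

Good states can be found from runs whose length is governed by $t_k$ rather than $t_1$, provided that a run can be started at any state. At stage $j=1,2,\dots$, put $L=2^j$ and make

$$\big\lceil32\ln(4j^2|\Sigma|^{k+1}/\delta)\big\rceil$$

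independent runs of length $L$ from every state. Stop if some set $S$ of $k$ states is entered by at least $5/8$ of the runs from each state.

**Theorem 2** *Let $P$ be irreducible and reversible, and let $1\le k<|\Sigma|$. With probability at least $1-\delta$, the procedure stops with $t_k\le t(S)\le2L$. If the transition graph has no $K_h$ minor, then on the same event*

$$L\le C_h\,t_k\ln(2+t_k)\ln\big(4/\min\nolimits_y\pi(y)\big).$$

Proof: By Hoeffding's inequality and a union bound over stages, states, and sets, all observed fractions are within $1/8$ of their means with probability at least $1-\delta$. On this event, stopping implies $\Pr_y(T_S\le L)\ge1/2$ for all $y$, and hence $E_yT_S\le2L$. The numbers $E_yT_S$ are the row sums of the inverse of $I-P$ restricted to $\Sigma\setminus S$. This nonnegative matrix has spectral radius $t(S)$, so $t(S)\le2L$.

Conversely, the procedure stops once some $k$-set has $\Pr_y(T_S>L)\le1/4$ for all $y$. Theorem 1 and (2) give the bound on $L$. □

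Theorem 2 controls the length of the runs. It does not address the computational cost of searching over the sets $S$.

## 5 STOPPING CRITERIA

The procedure above examines every state. A rule that does not do so needs an assumption, since an unseen state could be nearly absorbing. In this section $P$ is irreducible and aperiodic, but need not be reversible. All runs start from a fixed distribution $\mu_0$, which for the NP method is concentrated at the root. We write $\|\cdot\|_{var}$ for total variation distance, and $t_{mix}$ for the least $j\ge1$ with $\max_y\|P^j(y,\cdot)-\pi\|_{var}\le1/4$.

**Definition 4** *Let $\varepsilon,\eta\in(0,1)$, and let $L_0\ge1$ be an integer. The search has $(\varepsilon,\eta,L_0)$-coverage if $\Pr(T_A\le L_0)>\eta$ for every set $A$ with $\pi(A)>\varepsilon$.*

Coverage requires only that important sets can be found. It places no upper bound on the mixing time.

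Let $\beta(L)$ be the probability that two independent runs have no state in common during their time intervals $[L,2L]$. Let $\bar\mu_N=N^{-1}\sum_{j<N}\mu_0P^j$ be the vector of expected visit frequencies. The martingale argument below is related to that of Peres et al. (2017).

**Lemma 6** *Assume $(\varepsilon,\eta,L_0)$-coverage. If $L\ge L_0$ and $\beta(L)\le\varepsilon^2\eta$, then $\|\bar\mu_N-\pi\|_{var}\le5\varepsilon$ for all $N\ge2L/\varepsilon$.*

Proof: Fix $B\subseteq\Sigma$, and put $f(y)=N^{-1}\sum_{j<N}P^j(y,B)$. Then $0\le f\le1$ and $|Pf-f|\le1/N$. So between two stopping times bounded by $2L$, the conditional expected change of $f(X_j)$ is at most $\varepsilon$ in absolute value.

Let $a=\bar\mu_N(B)+2\varepsilon$ and $A=\{f\ge a+2\varepsilon\}$. Suppose that $\pi(A)>\varepsilon$, which forces $a\le1$. Stopping when $f$ first reaches $a$ shows that a run stays below $a$ up to time $2L$ with probability at least $\varepsilon/a\ge\varepsilon$.

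By coverage, a run enters $A$ by time $L$ with probability greater than $\eta$. Stopping when $f$ next falls below $a$ shows that it then stays at or above $a$ up to time $2L$ with conditional probability at least $\varepsilon$. Two runs of these two kinds have disjoint second halves. Hence $\beta(L)>\varepsilon^2\eta$, a contradiction.

Thus $\pi(A)\le\varepsilon$, and $\pi(B)=\pi(f)\le\bar\mu_N(B)+5\varepsilon$. □

**Lemma 7** *If the transition graph has no $K_h$ minor, then $\beta(L)\le2\exp(-c_hL/t_{mix})$.*

Proof: Let $p=1/(9\Delta^2)$ and $s=t_{mix}\lceil\log_2(8/p)\rceil$. From any starting state, the law of $(X_s,X_{2s})$ is within $p/4$ of $\pi\times\pi$. We may therefore alter the segment $X_s,\dots,X_{2s}$, on an event of probability at most $p/4$, into a walk in the transition graph whose ends have law $\pi\times\pi$. Erasing loops gives a $1$-spread routing of mass $1$ for the weights $w=\pi$.

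By Lemma 1, two independent unaltered segments meet with probability at least $p/2$, whatever their starting states. Applying this to successive blocks of length $2s$ gives $\beta(L)\le(1-p/2)^{\lfloor L/(2s)\rfloor}$. □

**Stopping Criterion.** *At stage $j=1,2,\dots$, put $L=2^jL_0$ and simulate*

$$r_j=\big\lceil8\varepsilon^{-2}\eta^{-1}\ln(2j^2/\delta)\big\rceil$$

*independent pairs of runs of length $2L$. Stop if at most $\varepsilon^2\eta r_j/2$ pairs have disjoint second halves, and report $N=\lceil2L/\varepsilon\rceil$.*

**Theorem 3** *For every finite, irreducible, aperiodic chain with $(\varepsilon,\eta,L_0)$-coverage, the probability of stopping with $\|\bar\mu_N-\pi\|_{var}>5\varepsilon$ is at most $\delta$. If the transition graph has no $K_h$ minor, then the expected number of simulated transitions is at most*

$$C\,(L_0+t_{mix})\ln\ln(16+t_{mix}),$$

*where $C$ depends only on $h,\varepsilon,\eta,\delta$.*

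Proof: If $\beta(L)>\varepsilon^2\eta$ at stage $j$, then by Chernoff's bound the rule stops there with probability at most $\exp(-\varepsilon^2\eta r_j/8)\le\delta/(2j^2)$. Summing over $j$ and using Lemma 6 gives the first assertion.

Let $j_0$ be the first stage with $2\exp(-c_hL/t_{mix})\le\varepsilon^2\eta/8$. By Lemma 7 and Markov's inequality, each stage from $j_0$ onward fails to stop with probability at most $1/4$. Stage $j$ uses $4r_j2^jL_0$ transitions. The expected total is therefore $O(r_{j_0}2^{j_0}L_0)$, which gives the stated bound. □

To select a solution, make $\lceil2\varepsilon^{-2}\ln(2/\delta)\rceil$ further runs, and record each at an independent uniform time in $\{0,\dots,N-1\}$. These are independent samples from $\bar\mu_N$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) to any ordering of $\Sigma$. Together with Theorem 3, it shows that all sample frequencies are within $6\varepsilon$ of the stationary probabilities, except with probability $2\delta$.

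On that event, a candidate that leads every other candidate by more than $12\varepsilon$ has the largest stationary probability among the candidates. For the NP method, it is the optimum under the regularity conditions assumed by Ólafsson and Shi (1998).

## 6 EXAMPLES

**The logarithm is necessary for every $k$.** On the $n\times n$ grid, let the chain move to each neighbor with probability $1/8$ and otherwise stay put. Take $n\ge25$ and $k\le n$. The eigenvalues of $I-P$ are indexed by $0\le a,b<n$, and the one with index $(a,b)$ is at least $(a^2+b^2)/(2n^2)$. Hence $t_k\le12n^2/k$.

Given $S$ with $|S|=k$, put $r=\lfloor n/(5\sqrt k)\rfloor$ and

$$f(y)=\ln\big(1+\min\{\operatorname{dist}_\infty(y,S),r\}\big).$$

This function vanishes on $S$ and equals $\ln(1+r)$ on at least half of the grid. Summing over the square rings around each point of $S$ gives $\langle f,(I-P)f\rangle=O(k\ln(1+r)/n^2)$. Therefore

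$$t(S)\ge c\,\frac{n^2}{k}\ln n\ge c'\,t_k\ln(2+t_k).$$

**Theorem 1 needs a restriction on the graph.** For independent uniform sampling on $n$ states, $t_k=1$, while every $k$-set has $t(S)=n/k$.

A minor-closed class of unbounded treewidth contains every grid (Robertson and Seymour, 1986). These two examples and Theorem 1 thus give a complete classification.

**Corollary 1** *Fix $k$ and a minor-closed class of graphs. Consider the supremum of $\min_{|S|=k}t(S)/t_k$ over irreducible reversible chains with transition graph in the class and $t_k\le t$. As $t\to\infty$, this supremum is bounded if the class has bounded treewidth. It is of order $\ln t$ if the class has unbounded treewidth but omits some graph. It is infinite if the class contains all graphs.*

**The cost bound in Theorem 3 needs a restriction on the graph.** We use a birthday argument, as in Goldreich and Ron (2002). Let $n$ be even, let $\mu_0$ be uniform on $n$ states, and let $\varepsilon\le1/20$. The first chain is independent uniform sampling. For the second, split the states at random into two halves. This chain redraws uniformly within its current half, except that it switches halves with very small probabilities in the ratio $9:1$. One half then has stationary probability $0.9$. Both chains have $(\varepsilon,\varepsilon/2,1)$-coverage.

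Until a state repeats, the observations from either chain can be coupled with sampling without replacement. The laws of the first $\sqrt n/4$ observed states therefore differ by at most $1/8$ in total variation. Suppose that a rule stops within that many observations, with probability at least $1/2$, on the first chain. For small enough switching probabilities, it then reports an $N$ with $\|\bar\mu_N-\pi\|_{var}>5\varepsilon$ with probability at least $1/3$ on some chain of the second kind. So for $\delta<1/3$, a valid rule needs order $\sqrt n$ observations on a chain with $t_{mix}=1$.

## 7 SUMMARY

For reversible chains on graphs with an excluded minor, $k$ slow modes can be represented by exactly $k$ states. The loss is a logarithm of the next relaxation time. It is unavoidable on planar grids, and it drops to a constant for bounded treewidth, which includes the NP chain. Counters at these states determine the larger relaxation times up to an additive error of the same order as the entrance time scale.

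The crossing lemma behind this result also yields a stopping rule that does not need reversibility. Its validity rests on coverage, and with an excluded minor its cost is close to the mixing time plus the coverage time. The constants have not been optimized. Searches that can change any of many coordinates typically have large clique minors, and the bounds say little about them.
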